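# Boundary Regularity and Signed-Distance Testing in Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression discontinuity (RD) designs with several running variables are usually reduced to one dimension through the signed distance to the treatment boundary. Samiahulin (2026) adds a sign, learned at the nearest boundary point, so that opposite effects do not cancel. This paper asks how regular the boundary must be for these reductions to work, and finds sharp thresholds. Suppose that the boundary is $C^{1,\alpha}$ and that the regression function and density have $p$ derivatives on each side. Then the minimax rate for estimating or detecting the pooled discontinuity from outcomes and signed distances is

$$n^{-\min\{p/(2p+1),\;2\alpha/(1+3\alpha)\}},$$

in every dimension, even when the boundary is known. The usual rate $n^{-2/5}$ therefore requires exactly one and a half derivatives of the boundary. Unrestricted signs require more. The test keeps its size for all learners and all bandwidths of order $n^{-1/5}$ if and only if the boundary points that cannot be touched from both sides by balls of radius $t$ have measure $o(t^2)$. A rectangular treatment region violates this condition. On some boundaries that are $C^{1,\alpha}$ for every $\alpha<1$, the nearest boundary point alone reveals treatment status.

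## 1 Introduction

When treatment depends on a location or on several scores, researchers commonly compute each unit's signed distance to the treatment boundary and then run a univariate RD analysis. Of the 82 studies surveyed by Cattaneo, Titiunik and Yu (2026a), 76 pool observations by distance. The same reduction is often used for the density test of McCrary (2008).

Pooling can hide discontinuities of opposite signs. Samiahulin (2026) addresses this by estimating the sign of the discontinuity on one part of the sample. Each remaining observation is then multiplied by the estimated sign at its nearest boundary point. The appeal of the method is that, under the null hypothesis, the choice of signs seems not to matter, so any learner could be used.

Both methods need the sign-weighted distribution of the signed distance to be close to a polynomial on each side of zero. That is a property of the boundary, and smoothness of the regression function does not supply it. This paper asks which boundaries have the property, and what is lost on those that do not.

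Several recent papers study the role of geometry.

- Cattaneo, Titiunik and Yu (2026b) use the distance to a *fixed* boundary point. They find a bias of order $h$ near kinks and a minimax lower bound of $n^{-1/4}$. They leave the distance to the *nearest* boundary point to ongoing work.
- Bugni, Crippa and Restrepo (2026) give sufficient conditions under which the treatment labels of a fixed number of nearest observations are asymptotically independent of their projections. They also give an example in which a smooth joint density produces a discontinuous density of the signed distance.
- Chen and Gao (2026) obtain univariate rates for integrals over hypersurfaces when full locations are used.

These results do not determine the regularity that pooling requires or the rate that it permits.

This paper makes two contributions. First, it finds the exact minimax rate for procedures that use only outcomes and signed distances. The usual second-order bias survives on $C^{1,1/2}$ boundaries, which need not have curvature anywhere. On rougher boundaries, geometry can imitate a discontinuity so closely that no procedure attains the usual rate. Second, it characterizes the boundaries on which arbitrary signs are harmless, both for identification and for the size of the test.

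The geometric background is the Steiner formula for tube volumes of Federer (1959), extended to closed sets by Hug, Last and Weil (2004). Menne and Santilli (2017) study the points at which a set can be touched by balls. Crouzet and Czarnecki (2009) and Cholaquidis (2026) study non-polynomial tube volumes for unions of sets and at corners. The new geometric ingredients here are a Steiner formula with a Hölder remainder (Lemma 2) and a construction showing that this remainder can take the shape of a jump (Lemma 3).

Subsection 1.1 gives an example and Subsection 1.2 states the assumptions. Section 2 treats identification, Section 3 treats estimation and inference, and Section 4 gives the minimax rate. Section 5 concludes. All proofs are in the appendix.

### 1.1 Simple Example

Let the treatment region be $[0,1]^2$ and let $X_i$ be uniform on $[-1,2]^2$, so there is no manipulation. Write $g_i$ for the signed distance and $\gamma_i$ for the nearest boundary point. Given signs $s(\cdot)$ on the boundary, the density statistic is

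$$\frac1{nh}\sum_{i=1}^n s(\gamma_i)\,\operatorname{sign}(g_i)\,k(|g_i|/h),$$

where $k$ is supported on $[0,1]$, $\int k=1$ and $\int uk(u)\,du=0$. The density of $g_i$ is linear on each side of zero. With $s\equiv1$, the statistic therefore has mean exactly zero.

Now reverse the sign within distance $\eta h$ of one corner. The points at distance $t$ that project onto this piece form a curve of length $2(\eta h-t)_+$ on the treated side and $2\eta h+\pi t/2$ on the control side. The mean becomes

$$\frac{4h}{9}\Big(\eta-\int_0^\eta(\eta-u)k(u)\,du\Big),$$

which is positive for small fixed $\eta$. The standard error is of order $(nh)^{-1/2}$. With $h\asymp n^{-1/5}$, the $t$-statistic grows like $n^{1/5}$. Changing the signs on a vanishing part of the boundary has sent the rejection probability to one.

### 1.2 Setup and Notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be the treatment region. Let $S=\partial\Omega$, and let $\sigma$ be surface measure on $S$. The signed distance $g(x)$ is positive inside $\Omega$. The nearest boundary point $\gamma(x)$ is unique for almost every $x$, and is chosen measurably elsewhere. Write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the total variation norm. If $X_i$ has density $f$, put

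$$m(x)=\mathbb E[Y_i\mid X_i=x]\,f(x).$$

**Assumption 1.** $\Omega$ is the closure of a bounded open set with Lipschitz boundary.

**Assumption 2.** The observations are i.i.d., $|Y_i|\le1$, and $X_i$ has a density $f$. There are an integer $p\ge1$ and a constant $M$ such that, on $\{|g|<1/M\}$:

- $f\le M$ and $\mathbb E[Y_i^2\mid X_i=x]f(x)\ge1/M$;
- $m=m_\pm$ where $\pm g>0$, with $\|m_\pm\|_{C^p(\mathbb R^d)}\le M$.

**Assumption 3.** The kernel $k\in C^1[0,1]$ satisfies $\int_0^1u^jk(u)\,du=\mathbb 1(j=0)$ for $0\le j\le p$. The bandwidths $h_+,h_-$ are nonrandom and of exact order $h_n=n^{-1/(2q+1)}$, where $0<q\le p$.

Some results use the following stronger form of Assumption 1.

**Assumption 4.** For some $0<\alpha<1$, $\Omega=\{F\ge0\}\subset B(0,M)$, where $\|F\|_{C^{1,\alpha}(\mathbb R^d)}\le M$ and $|F|+|\nabla F|\ge1/M$.

The null hypothesis is $m_+=m_-$ on $S$. In the *density model*, $Y_i\equiv1$. In the *outcome model*, $f$ is $C^p$ across $S$, so that $m_+-m_-=\tau f$, where $\tau$ is the treatment effect.

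A *sign rule* is a Borel map $s:S\to\{-1,1\}$. Its target is

$$\Delta(s)=\int_S s\,(m_+-m_-)\,d\sigma .$$

With the true signs, this is Samiahulin's $\tau^f_\Lambda$ in the density model and $f_g(0)\tau_\Gamma$ in the outcome model, where $f_g$ is the density of $g_i$. Ordinary pooling corresponds to $s\equiv1$.

Finally, let $\delta_+(z)$ be the supremum of the radii of open balls that lie in $\Omega$ and have $z\in S$ on their boundary. It is zero if there is no such ball. Define $\delta_-(z)$ in the same way for the complement, and set

$$\delta=\min(\delta_+,\delta_-),\qquad R=\{\delta>0\},\qquad W(t)=\sigma\{\delta<t\}.$$

## 2 Identification

Consider the population contrast

$$\Delta_h(s)=h^{-1}\,\mathbb E\big[Y_i\,s(\gamma_i)\operatorname{sign}(g_i)\,\mathbb 1(|g_i|<h)\big].$$

One would expect its largest value over sign rules to approach the total absolute discontinuity. In general there is a second term.

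**Theorem 1.** *Under Assumptions 1–2,*

$$\lim_{h\to0}\,\sup_s\Delta_h(s)=\int_R|m_+-m_-|\,d\sigma+\int_{S\setminus R}\big(|m_+|+|m_-|\big)\,d\sigma .$$

*If $\sigma(R)=0$, some sign rule satisfies $s(\gamma_i)=\operatorname{sign}(g_i)$ almost surely. There is a planar region whose boundary is $C^{1,\alpha}$ for every $\alpha<1$ and for which $R$ is empty.*

Thus the contrast vanishes uniformly in $s$, under every null distribution, if and only if almost every boundary point can be touched by balls from both sides. Piecewise $C^2$ boundaries qualify. Off $R$, treated and control units project onto different points, so a sign rule can turn the *level* of the outcome into an apparent effect. The last example in the theorem is in the spirit of Kohn (1977).

## 3 Estimation and Inference

Let $k_h(t)=h^{-1}k(t/h)\mathbb 1(0<t<h)$, and define

$$\xi_i=Y_i\,s(\gamma_i)\{k_{h_+}(g_i)-k_{h_-}(-g_i)\},\qquad \hat\Delta(s)=\frac1n\sum_i\xi_i,\qquad T_n(s)=\frac{\sqrt n\,\{\hat\Delta(s)-\Delta(s)\}}{(n^{-1}\sum_i\xi_i^2)^{1/2}} .$$

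Under the null, $\Delta(s)=0$ and $T_n(s)$ is the test statistic.

Samiahulin's bias-corrected density statistic on one fold has this form with $p=2$. For outcomes, $\hat\Delta$ is a fixed-kernel counterpart of the local polynomial statistic. The usual MSE-optimal bandwidth $n^{-1/5}$ has $q=2$. The coverage-optimal bandwidth $n^{-1/4}$ (Calonico, Cattaneo and Farrell, 2020) has $q=3/2$.

Sign rules may be random, provided they are independent of the evaluation sample. Dependence between folds is a separate issue, studied by Fava (2026).

### 3.1 Arbitrary Signs

Define signed measures on $S$ by

$$\mu_h^\pm(A)=\int\mathbb 1(\gamma\in A)\,k_h(\pm g)\,m_\pm\,dx.$$

Then $\mathbb E\hat\Delta(s)=\int s\,d(\mu^+_{h_+}-\mu^-_{h_-})$, so the worst bias over sign rules is a total variation norm.

**Lemma 1.** *Under Assumptions 1–3, as $h\to0$,*

$$\|\mu_h^\pm-m_\pm\sigma\|\le C\int_S\min(1,h/\delta)^{p+1}\,d\sigma+o(h^p).$$

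*If $m_+=m_-=m$ is a nonzero constant, then $\|\mu_h^+-m\sigma\|+\|\mu_h^--m\sigma\|\ge c\,W(ch)$ for some $c>0$.*

**Theorem 2.** *Fix $\Omega$, $k$ and $q$ as in Assumptions 1 and 3. The following are equivalent.*

*(a) $W(t)=o(t^q)$ as $t\to0$.*

*(b) $T_n(s_n)\xrightarrow{d}\mathcal N(0,1)$ for every null distribution satisfying Assumption 2, all bandwidths $h_\pm\asymp h_n$, and every sequence of sign rules $s_n$.*

*Under (a), the limit also holds under alternatives. If $W(t)/t^q$ is unbounded and $m$ is a nonzero constant near $S$, then some bandwidths and sign rules give $T_n(s_n)\xrightarrow{p}\infty$ along a subsequence.*

A $C^{1,1}$ boundary has $W(t)=0$ for small $t$, so every learner is safe. A convex polytope has $W(t)\asymp t$, because $\delta$ vanishes linearly at its ridges. For such a region, (b) holds exactly when $q<1$, that is, when $h_n=o(n^{-1/3})$. Both standard bandwidths are too large.

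This does not show that any particular forest over-rejects. It shows that a proof of validity on a region with corners must use some property of the learner.

### 3.2 Signs of Limited Complexity

Say that $s$ has *complexity at most $N$* if

$$\sigma\{z\in S:\ s\text{ is not constant on }S\cap B(z,\ell)\}\le N\ell\qquad\text{for all }0<\ell\le1 .$$

A constant rule has $N=0$. On a closed curve, $N$ is at most a constant times the number of sign changes. Put

$$\lambda=\frac{2\alpha}{1-\alpha},\qquad V(t)=\int_{0<g<t}s(\gamma)\,m_+\,dx .$$

Let $\omega$ be a modulus of continuity for the $p$th derivatives of $m_\pm$ near $\Omega$.

**Lemma 2.** *Let Assumptions 2 and 4 hold, and let $s$ have complexity at most $N$. For every $H\le H_0$ there is a polynomial $P_H$ of degree at most $p+d$ such that*

$$\sup_{0\le t\le H}|V(t)-P_H(t)|\le CH\varepsilon(H),\qquad \varepsilon(H)=H^\lambda+NH^{1/(1-\alpha)}+H^p\omega(H).$$

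*The same holds on the control side. The constants $C$ and $H_0$ depend only on $d,p,\alpha,M$.*

The exponent $\lambda$ grows without bound as $\alpha\to1$. Near the cutoff, the distribution of the distance is therefore much closer to a polynomial than the boundary itself is. This holds even for the region in Theorem 1.

**Theorem 3.** *Let Assumptions 2–4 hold with $\alpha<p/(p+1)$. For sign rules of complexity at most $N$,*

$$|\mathbb E\hat\Delta(s)-\Delta(s)|\le C\big(h_n^{\lambda}+Nh_n^{1/(1-\alpha)}\big)+o(h_n^p).$$

*The last term is at most $Ch_n^p$, uniformly over regions and distributions. If $\alpha>q/(q+2)$ and $s_n$ has complexity at most $N_n=o(h_n^{\,q-1/(1-\alpha)})$, then $T_n(s_n)\xrightarrow{d}\mathcal N(0,1)$.*

Smoother boundaries are covered by decreasing $\alpha$. For $p=q=2$, the theorem requires $\alpha>1/2$, and it then allows the number of sign changes to grow polynomially in $n$.

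## 4 The Cost of Using Distances

The term $h_n^\lambda$ cannot be removed by a better kernel or a better estimator. The reason is that boundary roughness can imitate a jump over a whole range of distances.

**Lemma 3.** *Fix $0<\alpha<1$. For every small $\eta>0$ and all large $n$, there are functions $u_0,u_1$ supported in $[0,1]$ and a number $\epsilon_n\asymp\eta\,n^{-2\alpha/(1+3\alpha)}$ with the following properties. First, $\|u_i\|_{C^{1,\alpha}}\le C$ and $\|u_i\|_{C^1}\to0$. Second, let $L_i(t)$ be the length, over $-1\le x_1\le2$, of the curve at signed distance $t$ from the graph of $u_i$. Then $L_0-L_1$ is odd on $(-1,1)$, and*

$$\int_0^1\{L_0(t)-L_1(t)-\epsilon_n\}^2\,dt\le C\eta^2/n .$$

*The constants depend only on $\alpha$.*

**Theorem 4.** *Fix $d\ge2$, $p\ge1$, $0<\alpha<1$ and a sufficiently large $M$. Put*

$$r_n=n^{-\min\{p/(2p+1),\;2\alpha/(1+3\alpha)\}}.$$

*The following statements hold in both the density model and the outcome model, with $\Omega$ ranging over Assumption 4 and $P$ over Assumption 2.*

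*(a) If $\tilde\Delta$ ranges over all functions of $\Omega$ and $(Y_i,g_i)_{i\le n}$, then*

$$\sup_\Omega\,\inf_{\tilde\Delta}\,\sup_P\ \mathbb E|\tilde\Delta-\Delta(1)|\asymp r_n .$$

*The estimator $\hat\Delta(1)$ with $q=\min(p,\lambda)$ attains this rate.*

*(b) For every $\beta>0$ there is $c>0$ such that, for all large $n$, some $\Omega$ carries a null distribution and an alternative with the following properties. The alternative has $m_+\ge m_-$ on $S$ and $\Delta(1)\ge cr_n$. The power of any test based on $\Omega$ and $(Y_i,g_i)_{i\le n}$ exceeds its null rejection probability by at most $\beta$.*

*(c) If $\alpha<q/(q+2)$, then $|T_n(1)|\xrightarrow{p}\infty$ along some sequence of regions and null distributions.*

The univariate rate is therefore available exactly when $\alpha\ge p/(p+2)$. For $p=2$ the threshold is $\alpha=1/2$. At $\alpha=1/3$ the best possible rate is $n^{-1/3}$, however smooth the regression function is. The discontinuity in (b) has a single sign, so this loss is unrelated to cancellation.

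The loss comes from the choice of running variable, as an elementary comparison shows. Every region in Assumption 1 admits a smooth vector field $Z$, bounded with all its derivatives, such that $Z\cdot\nu\ge c>0$ almost everywhere on $S$ (Grisvard, 1985, Lemma 1.5.1.9). Here $\nu$ is the inner unit normal. Let $\Phi_t$ be the flow of $Z$. For $x=\Phi_t(z)$ with $z\in S$, set

$$\tilde\gamma(x)=z,\qquad \tilde g(x)=t\,Z(z)\cdot\nu(z).$$

Set $\tilde g=\infty$ at all other points.

**Theorem 5.** *Under Assumptions 1–3, compute the statistic with $(\tilde g,\tilde\gamma)$ in place of $(g,\gamma)$. Then $\sup_s|\mathbb E\hat\Delta(s)-\Delta(s)|=o(h_n^p)$, and $T_n(s_n)\xrightarrow{d}\mathcal N(0,1)$ for every sequence of sign rules.*

Near the corner in Subsection 1.1, this amounts to comparing units along lines parallel to the diagonal.

## 5 Conclusion

Ordinary pooling and unrestricted sign learning place different demands on the boundary. At the usual bandwidth, the threshold for pooling is one and a half derivatives. Below it, no analysis of outcomes and distances recovers the univariate rate. Unrestricted signs require touching balls of radius $t$ on all but $o(t^2)$ of the boundary, which excludes rectangular assignment rules.

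Three questions remain. The dependence on $N$ in Theorem 3 has not been shown to be sharp. The behavior of specific forest learners near corners is not determined here. Finally, all results are asymptotic, and the size of these effects on actual borders is an empirical matter.

## 6 Appendix

### 6.1 Geometric Facts

The following facts hold under Assumption 1. The first two are standard, and short proofs are included. Write $G_r=\{\delta\ge r\}$, which is a closed set. Put $S_+=\{\delta_+>\delta_-\}$ and $S_-=S\setminus S_+$.

**(G1)** *For continuous $\varphi$ and $\kappa$,*

$$h^{-1}\int_{0<\pm g<h}\varphi(x)\,\kappa(|g|/h)\,dx\to\int_0^1\kappa\,du\int_S\varphi\,d\sigma .$$

The Minkowski content of a compact Lipschitz hypersurface equals its surface measure (Federer, 1969, 3.2.39). So the masses of the two measures $h^{-1}\mathbb 1(0<\pm g<h)\,dx$ sum to $2\sigma(S)+o(1)$.

Each measure equals $|\nabla v_h|\,dx$ for Lipschitz functions $v_h$ tending to $\mathbb 1_\Omega$ in $L^1$. By lower semicontinuity of total variation, its lower limit on any open set is at least the $\sigma$-measure of that set. Hence each measure converges weakly to $\sigma$. Approximating $\kappa$ by step functions gives (G1).

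**(G2)** *For $z\in R$, let $\nu(z)$ be the unit vector pointing to the center of an inner touching ball. For Borel $\varphi\ge0$,*

$$\int_{\{|g|\le\delta\circ\gamma\}}\varphi\,dx=\int_R\int_{-\delta(z)}^{\delta(z)}\varphi(z+t\nu(z))\,J_z(t)\,dt\,d\sigma(z).$$

*Here $J_z$ is a polynomial of degree at most $d-1$ with $J_z(0)=1$. Its $j$th coefficient is at most $\binom{d-1}{j}\delta(z)^{-j}$ in absolute value.*

Balls touching $z$ from opposite sides are tangent. So $\gamma(x)=z\in R$ implies $x=z+g(x)\nu(z)$. Conversely, if $|t|<\delta(z)$, then $z$ is the unique nearest point of $z+t\nu(z)$.

For $z,z'\in G_r$, the inner ball at either point misses the outer ball at the other. Thus $|z-z'\pm r(\nu+\nu')|\ge2r$. Squaring and adding gives $|\nu-\nu'|\le|z-z'|/r$.

Hence, at almost every $z\in R$, $\nu$ has an approximate differential $D\nu$ on the tangent space $\nu^\perp$. It maps that space into itself and has norm at most $1/\delta(z)$. The area formula gives (G2) with $J_z(t)=\det(I+tD\nu)$. The endpoints $t=\pm\delta(z)$ contribute a null set.

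**(G3)** *For Borel $A\subset S_\mp$,*

$$|\{0<\pm g<h,\ \gamma\in A\}|\le2^{d-1}\int_A\min(h,\delta)\,d\sigma .$$

Indeed, such points satisfy $|g|\le\delta_\pm(\gamma)=\delta(\gamma)$, so (G2) applies with $J_z\le2^{d-1}$.

### 6.2 Proofs of Lemmas

#### 6.2.1 Proof of Lemma 1

Put $r=24h$ and $G=G_r$. By (G2), on $G$ the measure $\mu^\pm_h$ has $\sigma$-density

$$\int_0^1k(u)\,m_\pm(z\pm hu\nu)\,J_z(\pm hu)\,du .$$

Replace $m_\pm$ by its Taylor polynomial of degree $p$, at a uniform cost $o(h^p)$. Since $\delta$ is bounded, the coefficient of $u^j$ in the resulting product is $O((h/\delta)^j)$. The kernel removes degrees $1,\dots,p$. The density is therefore $m_\pm(z)+O((h/\delta)^{p+1})+o(h^p)$.

Since $W(r)\le24^{p+1}\int\min(1,h/\delta)^{p+1}d\sigma$, the upper bound follows once we show

$$|\{|g|<h,\ \gamma\notin G\}|\le ChW(r).\tag{1}$$

Split the points $x$ of this set into two groups.

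*Points with $\operatorname{dist}(x,G)>2h$.* The ball $B(\gamma(x),h)$ misses $G$ and has $\sigma$-measure at least $ch^{d-1}$. A maximal $2h$-separated set of these projections therefore has at most $CW(r)h^{1-d}$ elements. Balls of radius $3h$ around them cover the group, so its volume is at most $ChW(r)$.

*Points within $2h$ of some $z_0\in G$.* By Kirszbraun's theorem, $\nu|_G$ extends to a $(1/r)$-Lipschitz map $\bar\nu$ from $\mathbb R^d$ into the unit ball. For $|t|\le4h$, the contraction $z\mapsto x-t\bar\nu(z)$ has a fixed point $z(t)$, which is continuous in $t$. It satisfies

$$|z(t)-z_0|\le6h,\qquad |z(t)-x+t\nu(z_0)|\le 4h\cdot 6h/r=h .$$

It follows that $\mp(z(\pm4h)-z_0)\cdot\nu(z_0)\ge h$. Since $(6h)^2<2rh$, the points $z(-4h)$ and $z(4h)$ lie in the inner and outer touching balls of radius $r$ at $z_0$, respectively.

Thus $z(t)\in S$ for some $t$. This point is not in $G$, since otherwise it would equal $\gamma(x)$. The group therefore lies in the image of $(S\setminus G)\times[-4h,4h]$ under the 2-Lipschitz map $(z,t)\mapsto z+t\bar\nu(z)$. This proves (1).

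For the lower bound, let $A_\mp=S_\mp\cap\{\delta<ch\}$ with $c=2^{-d}/\sup|k|$. By (G3), $|\mu_h^\pm(A_\mp)|\le|m|\sigma(A_\mp)/2$. Hence $\|\mu_h^\pm-m\sigma\|\ge|m|\sigma(A_\mp)/2$. Adding the two inequalities completes the proof. ∎

#### 6.2.2 Proof of Lemma 2

The proof smooths the boundary just enough for (G2) to hold up to distance $H$. Smoothing at a critical scale plays a similar role in Constantin, E and Titi (1994).

Convolve $F$ with a symmetric mollifier of radius $\ell$. The result satisfies

$$|F_\ell-F|\le C\ell^{1+\alpha},\qquad|\nabla F_\ell-\nabla F|\le C\ell^\alpha,\qquad|\nabla^2F_\ell|\le C\ell^{\alpha-1}.$$

Use the subscript $\ell$ for objects attached to $\Omega_\ell=\{F_\ell\ge0\}$. For small $\ell$, the surfaces $S_\ell$ are uniformly $C^{1,\alpha}$.

Moving along the gradient shows that $\Omega$ and $\Omega_\ell$ are within Hausdorff distance $C\ell^{1+\alpha}$, and so are their complements. Therefore

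$$|g-g_\ell|\le C\ell^{1+\alpha}.\tag{2}$$

A second-order Taylor bound for $F_\ell$ shows that every point of $S_\ell$ has touching balls of radius $r=c\ell^{1-\alpha}$ on both sides. Choose $\ell$ so that $r=2H$.

Next compare the projections. Let $0<t=g_\ell(x)\le H$ and $z=\gamma_\ell(x)$. Any $y\in S_\ell$ satisfies $|(y-z)\cdot\nu_\ell(z)|\le|y-z|^2/(2r)$. Hence

$$|x-y|^2\ge t^2+|y-z|^2/2 .$$

By (2), some $y\in S_\ell$ lies within $C\ell^{1+\alpha}$ of $\gamma(x)$, and it satisfies $|x-y|\le t+C\ell^{1+\alpha}$. Since $H\ell^{1+\alpha}\asymp\ell^2$, we obtain

$$|\gamma(x)-\gamma_\ell(x)|\le C\ell .\tag{3}$$

Put $s_\ell=s\circ\gamma$ on $S_\ell$. By (3), $s(\gamma(x))=s_\ell(\gamma_\ell(x))$ unless $\gamma_\ell(x)$ lies in

$$E=\{z\in S_\ell:\ s\text{ is not constant on }S\cap B(z,C\ell)\}.$$

Take a maximal $3\ell$-separated set $\{z_i\}$ in $E$. The sets $S\cap B(\gamma(z_i),\ell)$ are disjoint and have measure at least $c\ell^{d-1}$. The rule $s$ is nonconstant within $(C+2)\ell$ of each of their points. So there are at most $CN\ell^{2-d}$ points $z_i$, and $\sigma_\ell(E)\le CN\ell$.

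Now (2), together with (G2) for $\Omega_\ell$, gives for $t\le H$

$$V(t)=\int_{S_\ell}s_\ell(z)\int_0^tm_+(z+u\nu_\ell)\,J_{\ell,z}(u)\,du\,d\sigma_\ell+O(\ell^{1+\alpha}+HN\ell).$$

Define $P_H$ by replacing $m_+$ with its Taylor polynomial of degree $p$ at $z$. This costs $O(H^{p+1}\omega(H))$. Since $\ell\asymp H^{1/(1-\alpha)}$ and $\ell^{1+\alpha}\asymp H^{1+\lambda}$, the lemma follows. ∎

#### 6.2.3 Proof of Lemma 3

The graphs are assembled from small teeth. The parallel curves of a tooth begin to lose length earlier on one side than on the other. Using teeth of many sizes makes this asymmetry almost constant in the distance.

**Step 1: the shape of a tooth.** Take an increasing diffeomorphism $\varrho:(0,\infty)\to\mathbb R$ that equals $-1/a$ for small $a$ and $\log a$ for large $a$. Then $I(a)=\varrho^{-1}(-\varrho(a))$ is a decreasing involution. It equals $e^{1/a}$ for small $a$ and $1/\log a$ for large $a$. Put

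$$Q(a)=\frac1{3+a+I(a)}\quad(a>0),\qquad Q(a)=0\quad(a\le0).$$

Then $Q$ is smooth on $\mathbb R$, $Q(I(a))=Q(a)$, and $|Q^{(j)}(a)|\le C_j(1+|a|)^{-1-j}$.

The map $a\mapsto x=(1+a)Q(a)$ is an increasing diffeomorphism from $(0,\infty)$ onto $(0,1)$, because $x/(1-x)=(1+a)/(2+I(a))$. Define $U(x)=Q(a)$, with $U(0)=U(1)=0$. Then

$$\frac{x}{U(x)}=1+a\ \text{ is increasing},\qquad\frac{1-x}{U(x)}=2+I(a)\ \text{ is decreasing}.\tag{4}$$

Differentiating gives $-1/2\le U'\le1$. Also $0\le U\le1/3$.

For $\rho>0$ and $0<\theta\le1$, put $w=\rho\theta$. A *positive tooth* is a graph over $[0,2w]$ that starts at height zero and is symmetric about $w$. On $[0,w]$ its angle of inclination $\phi$ satisfies $\sin\phi(x)=\theta U(x/w)$. A *negative tooth* uses $U(1-x/w)$ instead. A periodic row of negative teeth is a translate of a row of positive teeth turned upside down.

The slope of a tooth vanishes at its ends, is bounded by $C\theta$, and is $(C/\rho)$-Lipschitz. Any concatenation of teeth with $\theta\le\rho^{\lambda/2}$ therefore has a slope with bounded $\alpha$-Hölder seminorm.

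**Step 2: parallel curves of a periodic row.** Consider a periodic row of positive teeth, with $g>0$ above it. Let $\Lambda(t)$ be the length of $\{g=t\}$ over one period.

By reflection symmetry, a point with abscissa in $(0,w)$ has its nearest point over $[0,w]$. At distance $t>0$, the normal from the point over $x$ has abscissa

$$x-t\sin\phi(x)=x\Big(1-\frac{t}{\rho(1+a)}\Big),$$

where $a$ corresponds to $x/w$. By (4), this is positive exactly on an interval $(x_t,w]$, where it increases from $0$ to $w$. So the level curve is the parallel curve of the arc over $(x_t,w)$, and

$$\tfrac12\Lambda(t)=\int_{x_t}^w\sec\phi\,dx+t\phi_t,\qquad x_t=t\sin\phi_t,\qquad\sin\phi_t=\theta Q(t/\rho-1).$$

Differentiating gives

$$\tfrac12\Lambda'(t)=\phi_t-\tan\phi_t=-D\big(\theta Q(t/\rho-1)\big),\qquad D(v)=\int_0^v\frac{y^2\,dy}{(1-y^2)^{3/2}}.$$

Below the graph, the second part of (4) gives the same formula for the derivative of $\tfrac12\Lambda(-t)$, with $t/\rho-2$ in place of $t/\rho-1$. Hence, for $t>0$,

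$$\Lambda(-t)-\Lambda(t)=\rho\theta^3\psi_\theta(t/\rho),\qquad\psi_\theta(x)=\frac2{\theta^{3}}\int_{x-2}^{x-1}D(\theta Q(a))\,da.\tag{5}$$

The function $\psi_\theta$ is smooth and vanishes for $x\le1$. Its limit $\psi_0$ as $\theta\to0$ is nonnegative and not identically zero. Uniformly in $\theta\le1$ and $x\ge0$,

$$|\psi_\theta^{(j)}(x)|\le C_j(1+x)^{-3-j},\qquad0\le\psi_\theta(x)-\psi_0(x)\le C\theta^2(1+x)^{-3}.\tag{6}$$

**Step 3: assembling the graphs.** Put

$$\rho_*=n^{-1/(2\lambda+1)},\qquad\epsilon=\eta\rho_*^\lambda,\qquad\Theta=\rho_*^{\lambda/2}\log n .$$

Fix an integer $K\ge2$ such that $n^{1/K}\Theta\to0$. For $j\ge1$, define

$$\rho_j=\frac{\epsilon}{\Theta^3j^K},\qquad\theta_j=\min(\rho_j^{\lambda/2},\Theta),\qquad w_j=\rho_j\theta_j,\qquad N_j=\big\lceil j^{K-1}(\Theta/\theta_j)^3\big\rceil .$$

Let $J$ be the last index with $\rho_J\ge\rho_*$. Then $J\le n^{1/K}$.

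Starting at the origin, lay down, for each $j\le J$, one run of positive teeth and one run of negative teeth with parameters $(\rho_j,\theta_j)$. Each run has $2\lceil\Theta/(2w_j)\rceil$ teeth. The graph is flat elsewhere. To obtain $u_0$, insert $N_j$ further teeth at the middle of each negative run. To obtain $u_1$, do the same in each positive run instead.

We have

$$\sum_{j\le J}N_jw_j\le2\epsilon\sum_{j\le J}\frac{\Theta^{-2}+\rho_j^{-\lambda}}{j}\le\frac{C\eta}{\log n}+2\eta\sum_{j\le J}\frac{(j/J)^{K\lambda}}j\le C\eta .$$

The total width is thus at most $4J\Theta+C\eta\le1$. Step 1 gives the stated norm bounds.

Every unit normal has horizontal component at most $\Theta$. So for $0<t<1$, the level curve of any of these graphs $u$ is the graph of

$$x\mapsto\max_{|y-x|\le\Theta t}\Big\{u(y)+\sqrt{t^2-(x-y)^2}\Big\}.$$

The case $t<0$ is symmetric. Thus the level curve at $x$ depends only on $u$ within distance $\Theta$ of $x$.

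Each run extends at least $\Theta$ on both sides of its middle. Inserting a tooth there adds exactly one period of the periodic level curve, and pushes a flat piece of length $2w_j$ out of $[-1,2]$. By (5), $L_0-L_1$ is therefore odd, and

$$L_0(t)-L_1(t)=\sum_{j\le J}N_j\rho_j\theta_j^3\,\psi_{\theta_j}(t/\rho_j),\qquad0<t<1.\tag{7}$$

**Step 4: the sum is nearly constant.** Compare (7) with

$$\Xi(t)=\epsilon\sum_{j\ge1}j^{-1}\psi_\Theta(t/\rho_j)=\epsilon\,y\sum_{j\ge1}\zeta(jy),\qquad y=(t/\rho_1)^{1/K},\quad\zeta(x)=\psi_\Theta(x^K)/x .$$

Extend $\zeta$ by zero for $x\le0$. By (6), it is smooth, and each of its derivatives is $O((1+|x|)^{-2})$ uniformly in $n$. Poisson summation gives $y\sum_j\zeta(jy)=\int\zeta+O(y^b)$ for every fixed $b$.

For $t<1$ we have $y\le\rho_1^{-1/K}$, and $\rho_1$ grows at least like a positive power of $n$. Hence, uniformly on $(0,1)$,

$$\Xi(t)=\epsilon_n+O(\epsilon/n),\qquad\epsilon_n=\epsilon\int\zeta\asymp\epsilon .$$

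It remains to compare the two sums in $L^2(0,1)$. The norm of $\psi_\theta(\cdot/\rho)$ is at most $C\rho^{1/2}$. There are three kinds of terms.

- If $j\le J$ and $\theta_j=\Theta$, the terms agree exactly.
- If $j\le J$ and $\theta_j<\Theta$, then $\rho_j\le\rho_*(\log n)^{2/\lambda}$, and so $j\ge n^c$ for some $c>0$. By rounding and (6), the terms differ in norm by at most $C\epsilon j^{-1}(j^{-1}+\Theta^2)\rho_j^{1/2}$. These differences sum to $o(\epsilon\rho_*^{1/2})$.
- The terms of $\Xi$ with $j>J$ have total norm at most $C\epsilon\sum_{j>J}j^{-1}\rho_j^{1/2}\le C\epsilon\rho_*^{1/2}$.

The squared norm of $L_0-L_1-\epsilon_n$ is therefore at most $C\epsilon^2\rho_*=C\eta^2/n$. Finally, $\lambda/(2\lambda+1)=2\alpha/(1+3\alpha)$, which gives the stated order of $\epsilon_n$. ∎

### 6.3 Proofs of Theorems

#### 6.3.1 Proof of Theorem 1

Let $\pi_h^\pm(A)=h^{-1}|\{0<\pm g<h,\ \gamma\in A\}|$. By continuity of $m_\pm$,

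$$\sup_s\Delta_h(s)=\|m_+\pi_h^+-m_-\pi_h^-\|+o(1).$$

Fix $r>0$. By (G2), $\pi_h^\pm\to\sigma$ in total variation on $G_r$. That set therefore contributes $\int_{G_r}|m_+-m_-|\,d\sigma$ in the limit. Combining this convergence with (G1) gives

$$\int_{S\setminus G_r}|m_\pm|\,d\pi_h^\pm\to\int_{S\setminus G_r}|m_\pm|\,d\sigma .$$

By (G3), $\pi_h^\pm(S_\mp\setminus G_r)\le2^{d-1}\sigma(R\setminus G_r)$. Up to an error of this order, the two measures are carried by disjoint sets off $G_r$, so their norms add. Letting $h\to0$ and then $r\to0$ proves the formula.

If $\sigma(R)=0$, take $s=\pm1$ on $S_\pm$. By (G3), $s(\gamma)=\operatorname{sign}(g)$ almost everywhere.

For the example, take the curve with polar radius $2+u(\vartheta)$, where

$$u(\vartheta)=\sum_{j\ge1}j4^{-j}\cos(2^j\vartheta).$$

It is $C^{1,\alpha}$ for every $\alpha<1$. Suppose that discs touch it from both sides at angle $\vartheta_0$. Then $|u(\vartheta_0+y)-a-by|\le Cy^2$ near zero for some $a,b$, and hence for all $y$ after enlarging $C$.

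Now use the classical argument for lacunary series. Let $\varphi$ be a Schwartz function such that $\int\varphi(y)e^{i\xi y}dy$ equals one at $\xi=1$ and vanishes outside $(1/2,2)$. Then $\int u(\vartheta_0+2^{-j}y)\varphi(y)\,dy$ has modulus $j4^{-j}/2$. It is also $O(4^{-j})$, since $\varphi$ annihilates affine functions. This is a contradiction. ∎

#### 6.3.2 Proof of Theorem 2

By (G1) and Assumption 2, $v_n=\mathbb E\xi_i^2\asymp h_n^{-1}$, $|\mathbb E\xi_i|\le C$ and $|\xi_i|\le C/h_n$. Also $\xi_i^2$ does not depend on $s$, and $nh_n\to\infty$. The Berry–Esseen and Chebyshev inequalities give, uniformly in $s$,

$$T_n(s)=(1+o_p(1))\Big[Z_n(s)+\sqrt{n/v_n}\,\{\mathbb E\hat\Delta(s)-\Delta(s)\}\Big],\qquad Z_n(s)\xrightarrow{d}\mathcal N(0,1).\tag{8}$$

Here $\sqrt{n/v_n}\asymp h_n^{-q}$. Random rules are handled by conditioning.

Under (a), since $q<p+1$,

$$\int\min(1,h/\delta)^{p+1}d\sigma=(p+1)h^{p+1}\int_h^\infty W(t)\,t^{-p-2}dt=o(h^q).$$

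Lemma 1 and (8) then give the normal limit, whether or not the null holds.

For the converse, let $m$ be a nonzero constant near $S$, and put

$$b(h)=\max\big\{\|\mu_h^+-\mu_h^-\|,\ \|\mu_h^+-\mu_{h/2}^-\|\big\}.$$

Then $\|\mu_h^--\mu_{h/2}^-\|\le2b(h)$. By (G1), $\mu_h^-\to m\sigma$ weakly. Telescoping and lower semicontinuity give $\|\mu_h^\pm-m\sigma\|\le3\sum_{j\ge0}b(2^{-j}h)$. Lemma 1 now yields

$$W(ch)\le C\sum_{j\ge0}b(2^{-j}h).$$

If (a) fails, it follows that $b(h)\ge c'h^q$ along a sequence $h\to0$. At the sample sizes $n=\lceil h^{-2q-1}\rceil$, use the bandwidth pair that attains $b(h)$. Take the signs from the Hahn decomposition of the corresponding difference of measures. The drift in (8) is then bounded away from zero, so (b) fails.

If $W(t)/t^q$ is unbounded, so is $b(h)/h^q$, and the drift diverges along a subsequence. ∎

#### 6.3.3 Proof of Theorem 3

It suffices to treat the treated side, with $h=h_+$. The argument compares polynomials across dyadic scales, as in Campanato (1964).

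Write $P_H(t)=\sum_{j=0}^{p+d-1}a_j(H)t^{j+1}$. Lemma 2 and the equivalence of norms on polynomials give

$$|a_j(H)-a_j(H/2)|\le C\varepsilon(H)H^{-j}.\tag{9}$$

By construction, $a_0(H)=\int_{S_\ell}s_\ell m_+\,d\sigma_\ell$. This tends to $\int_Ssm_+\,d\sigma$ as $H\to0$, because $\sigma_\ell\to\sigma$ weakly and $s$ is continuous $\sigma$-almost everywhere. Summing (9) over scales below $h$ gives

$$\Big|a_0(h)-\int_Ssm_+\,d\sigma\Big|\le C\varepsilon(h).$$

The coefficients $a_j(H)$ are bounded for $H\in[H_0/2,H_0]$. For $j>p$, summing (9) over scales above $h$ therefore gives

$$|a_j(h)|h^j\le Ch^{p+1}+C\sum_{i\ge0:\ 2^ih\le H_0}2^{-i(p+1)}\varepsilon(2^ih)\le C\big(h^\lambda+Nh^{1/(1-\alpha)}\big)+o(h^p).$$

The last step treats the three parts of $\varepsilon$ separately.

- The first contributes $O(h^\lambda)$ if $\lambda<p+1$, and $O(h^{p+1/2})$ otherwise.
- The second is a geometric sum, because $1/(1-\alpha)<p+1$.
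- The third contributes $h^p\sum_i2^{-i}\omega(2^ih)$. This is $o(h^p)$, and it is uniformly $O(h^p)$.

Integration by parts and the moment conditions on $k$ give

$$\int_0^hk_h\,dV=\int_0^hk_h\,dP_h+O(\varepsilon(h))=a_0(h)+O\Big(\varepsilon(h)+\sum_{j>p}|a_j(h)|h^j\Big).$$

This proves the bias bound. Since $\lambda>q$ is equivalent to $\alpha>q/(q+2)$, the normal limit follows from (8). ∎

#### 6.3.4 Proof of Theorem 4

**Upper bound.** Take $q=\min(p,\lambda)$. Apply Theorem 3 with $N=0$ and Hölder exponent $\min\{\alpha,p/(p+2)\}$. The bias is $O(h_n^q)$ and the variance is $O(1/(nh_n))$, both uniformly. The risk is therefore $O(r_n)$.

**Lower bound in the plane.** Start from a fixed, large, smooth convex region with a long flat lower side. Insert translates of the graphs $u_0$ and $u_1$ from Lemma 3 into two well-separated parts of that side. The resulting region $\Omega$ satisfies Assumption 4. It is used under both hypotheses.

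On the band $\{|g|<1\}$, choose smooth functions $\chi_0,\chi_1,\chi_2$ with values in $[0,1]$. They have disjoint supports along the lower side, and there they depend only on $x_1$. Let $\chi_0$ and $\chi_1$ be translates of each other, equal to one over the two translates of $[-1,2]$. Let $\chi_2$ be supported over a flat part, with $\int\chi_2\,dx_1=1$. On the band, define

$$b_0=\tfrac14(\chi_0-\chi_1),\qquad b_1=-b_0+\tfrac12\epsilon_n\operatorname{sign}(g)\chi_2 .$$

Set both functions to zero off the band. Their integrals along level curves are odd in $t$, and

$$\int_{g=t}(b_0-b_1)=\tfrac12\{L_0(t)-L_1(t)-\epsilon_n\operatorname{sign}(t)\},\qquad|t|<1.\tag{10}$$

Let $c_0$ be the uniform density on a fixed box containing the band. Define $P_i$ on this box as follows.

- In the density model, $f=c_0(1+b_i)$. This integrates to one, by oddness and the coarea formula.
- In the outcome model, $f=c_0$, $Y\in\{-1,1\}$, and $\mathbb E[Y\mid X]=b_i$.

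Both distributions satisfy Assumption 2. The null holds under $P_0$. Under $P_1$, we have $m_+\ge m_-$ on $S$ and $\Delta(1)=c_0\epsilon_n$.

By the coarea formula, the two densities of $(Y,g)$ are bounded away from zero for $|g|<1$. There they differ in absolute value by a constant multiple of the absolute value of (10), and elsewhere they agree. By Lemma 3, their $\chi^2$ divergence is at most $C\eta^2/n$. The laws of the two samples are therefore within $C\eta$ in total variation. Taking $\eta$ small proves (b), and by Le Cam's two-point inequality the lower bound in (a), at the rate $n^{-2\alpha/(1+3\alpha)}$.

For the rate $n^{-p/(2p+1)}$, use the usual perturbation

$$b_0=0,\qquad b_1=\eta h^p\operatorname{sign}(g)\,\chi_2\,\varphi(g/h),\qquad h=n^{-1/(2p+1)}.$$

Here $\varphi$ is an even smooth bump with $\varphi(0)=1$. The divergence is again at most $C\eta^2/n$, and $\Delta(1)=2c_0\eta h^p$.

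**Part (c).** With the first choice of $b_0$, both $b_0$ and $-b_0$ define null distributions. The corresponding means of $\hat\Delta(1)$ differ by

$$\frac{c_0}2\int_0^1(k_{h_+}+k_{h_-})(L_0-L_1)\,dt=c_0\epsilon_n+O\big((nh_n)^{-1/2}\big),$$

by Lemma 3 and the Cauchy–Schwarz inequality. If $\lambda<q$, then $\epsilon_n\sqrt{nh_n}\to\infty$. Since $\mathbb E\xi_i^2=O(1/h_n)$, it follows that $|T_n(1)|$ diverges under whichever distribution has the larger absolute mean.

**Higher dimensions.** For $d\ge3$, translate the planar box into $\{x_2\ge1\}$. Take the region

$$\{(x_1,y)\in\mathbb R\times\mathbb R^{d-1}:(x_1,|y|)\in\Omega\},$$

and give $y$ a uniformly random direction. Signed distances are unchanged. The density is divided by a constant multiple of the smooth factor $|y|^{d-2}$, and surface measure is multiplied by the same factor. Hence the law of $(Y,g)$ and the value of $\Delta(1)$ are unchanged, and the assumptions still hold for large $M$. ∎

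#### 6.3.5 Proof of Theorem 5

In a local chart, $\Omega=\{x_d\ge\phi(x')\}$ with $\phi$ Lipschitz. Since $Z\cdot\nu\ge c$, the derivative of $x_d-\phi(x')$ along $Z$ is at least $c/2$ almost everywhere near $S$. By Fubini's theorem and continuity, this function increases strictly along every trajectory there. So trajectories cross $S$ only inwards, and hence at most once. In particular, $(\tilde g,\tilde\gamma)$ is well defined almost everywhere.

The Jacobian of $(z,t)\mapsto\Phi_t(z)$ is $a(z)\det D\Phi_t(z)$, where $a=Z\cdot\nu$. In the coordinates $(z,u)=(\tilde\gamma,\tilde g)$, the measure $m_\pm\,dx$ therefore has density

$$m_\pm\big(\Phi_{u/a(z)}(z)\big)\,\det D\Phi_{u/a(z)}(z)$$

with respect to $d\sigma\,du$. This density equals $m_\pm(z)$ at $u=0$. It is $C^p$ in $u$, with a modulus of continuity that is uniform in $z$.

Taylor's theorem and the moment conditions give a bias of $o(h_n^p)$, uniformly in $s$. The same change of variables gives $\mathbb E\xi_i^2\asymp1/h_n$, so (8) applies and yields the normal limit. ∎
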